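# What Lies Between $\sqrt n$ and $n$? Vote Operations for STV with Several Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia showed that for an integer generalized scoring rule and $n$ i.i.d. votes over a fixed set of alternatives, the number of vote operations needed to reach a goal cannot have an order strictly between $\sqrt n$ and $n$. His theorem covers single-seat STV. We ask what happens when STV fills several seats, using the Droop quota and exactly computed weighted inclusive Gregory transfers. We assume that rankings are complete and that every alternative is ranked first with positive probability.

For two seats, the possible orders of the cost of control by adding or deleting votes are exactly
$$0,\quad \sqrt n,\quad n^{2/3},\quad n^{3/4},\quad n^{4/5},\quad\dots,\quad n,\quad\infty .$$
For three or more seats, $n^\gamma$ occurs for every rational $\gamma\in[2/3,1]$. These and $1/2$ are the only exponents if the controller needs a count in which all winners reach the quota and every comparison is settled by at least one vote. In contrast, for any number of seats, only the exponents $1/2$ and $1$ occur for bribery, manipulation and the margin of victory. The same holds for control when the vote distribution has full support.

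## 1 Introduction

A basic measure of the robustness of an election is the number of votes that must be added, deleted or changed to obtain a given outcome. Xia [13] treated these actions together as *vote operations*. He showed that for integer generalized scoring rules (GSRs) and i.i.d. votes, the number needed is typically $0$, $\Theta(\sqrt n)$, $\Theta(n)$ or $\infty$. (We set aside distributions that force exact ties.) Intuitively, a strategic individual has to overcome either sampling noise or a fixed share of the electorate.

Xia also gave a rule whose cost is $n^\gamma$ with $1/2<\gamma<1$. The threshold $n^\gamma$ is written into that rule's definition, and he acknowledges that the example is artificial. This suggests a question:

> Can a standard voting rule have costs strictly between $\sqrt n$ and $n$? If so, which ones?

We answer it for the single transferable vote (STV), which is Xia's worked example of a GSR. The only change is that we let STV fill more than one seat. A winner's surplus is then passed on at a fractional value that depends on the votes, so the conditions for winning are no longer linear.

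### 1.1 Our Contributions

We study the weighted inclusive Gregory method with complete rankings and exact arithmetic. The number of alternatives is fixed, and each is ranked first with positive probability. Informally, a problem has *exponent* $\gamma$ if its cost, when neither $0$ nor $\infty$, is typically $\Theta(n^\gamma)$.

**Theorems 1 and 2 (informally).** *For control by adding or deleting votes with two seats, the possible exponents are exactly $1$ and $1-1/\ell$ for integers $\ell\ge2$. With any fixed number $k\geq3$ of seats, every rational in $[2/3,1]$ occurs. For decisive control with $k\ge3$ seats, the possible exponents are exactly these rationals and $1/2$.*

Decisive control asks for a count in which all winners reach the quota and every comparison is settled by at least one vote. For this version, part of Xia's gap survives for every number of seats: no exponent lies strictly between $1/2$ and $2/3$.

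**Theorem 3 (informally).** *For any number of seats, bribery, manipulation and the margin of victory have exponent $1/2$ or $1$. So does control if every ranking has positive probability.*

Thus operations that share one classification under GSRs separate under multi-seat STV. A controller can use only rankings that occur in the population. Among such profiles, a winning region can narrow to a cusp at the expected profile, and the controller must travel along the cusp until it is about one vote wide. A briber can introduce new rankings, and we show that this always avoids the problem.

### 1.2 Related Work and Discussion

**The closest results.** GSRs were introduced by Xia and Conitzer [15]. Besides [13], three papers are particularly relevant.

- Xia [12] proved a $\sqrt n$ versus $n$ dichotomy for the margin of victory under GSRs that satisfy a continuity condition.
- Mossel, Procaccia and Rácz [10] analysed the $\sqrt n$ window for GSRs. For all anonymous rules under full support, they also showed that $O(\sqrt n)$ manipulators suffice when every outcome has probability bounded away from zero. Our intermediate exponents concern outcomes whose probability tends to zero.
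- Xia [14] obtained tight estimates for polyhedral winning regions in strictly positive semi-random models, again with transitions at $\sqrt n$ and $n$.

Blom et al. [3, 4] bound the margins of individual multi-seat STV elections using mixed-integer nonlinear programs. We know of no earlier asymptotic classification for this rule.

**Borrowed ideas.** Paired alternatives whose elimination order carries information go back to Bartholdi and Orlin [1]. Simulating polynomial conditions by elementary gadgets is in the spirit of Mnëv's universality theorem [9]. Settling elimination ties by adding graded numbers of votes is familiar for one seat; see, for example, [7]. Our treatment of counts without fractional weights is an integer programming argument of the kind used in [13].

**Limitations.** The distributions we construct are finely tuned and have many alternatives. We do not treat statutory rounding of transfer values. For three or more seats, we do not exclude further exponents for control that need not be decisive.

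### 1.3 Structure of the Paper

Sections 2 and 3 define the rule and the operations. Section 4 relates the cost of control to a semialgebraic function. Section 5 classifies the exponents and constructs elections attaining them. Section 6 treats the other operations, and Section 7 lists open questions. Several proofs are in the appendix.

## 2 Preliminaries

There are $m$ alternatives and $k$ seats, with $2\le k<m$. A *type* is a linear order of the alternatives. A *profile* $x$ gives a nonnegative integer count for each type, and a *real profile* allows nonnegative real counts. We write $|\cdot|$ for the $L_1$ norm. The Droop quota and its rounding slack are
$$q=\lfloor |x|/(k+1)\rfloor+1,\qquad \sigma=(k+1)q-|x|\in\{1,\dots,k+1\}.$$

**Definition 1** (STV; cf. [3]). Initially all alternatives are *hopeful*, and each vote is held with weight $1$ by its first choice. The *tally* of an alternative is the weight it holds. The count repeats the following steps.

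1. If only $k$ alternatives have not been eliminated, they win and the count stops.
2. Every hopeful with tally at least $q$ becomes *elected*. If $k$ alternatives are elected, they win and the count stops.
3. If some elected alternatives have not yet transferred, the one among them with the largest tally $t$ passes on the fraction $\tau=1-q/t$ of each vote it holds, and keeps the rest. Otherwise the hopeful with the smallest tally is *eliminated* and passes on everything. Passed weight goes to the vote's highest-ranked hopeful.

Ties are broken by a fixed priority order.

Each comparison in a count has a *lead*. In step 2 this is the distance between a hopeful's tally and $q$. In step 3 it is the distance between the chosen alternative's tally and a competitor's. A count is *decisive* if it stops in step 2 and all its leads are at least $1$.

A *script* is a sequence of transfers, each specifying the sender, whether the sender is elected or eliminated, and the set of recipients. A script can be run on any real profile with any quota, with the convention that an elected sender below the quota keeps everything. A *state* records the weight of each type at each alternative.

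**Lemma 1.** *If two states are at distance $\zeta$ and their quotas differ by $\zeta'$, then after the same transfer they are at distance at most $5\zeta+2\zeta'$. In particular, the tallies along a script are Lipschitz functions of the profile and the quota.*

*Proof.* An elected sender holding the vector $w$ keeps $w\min(1,q/|w|)$. This map is $2$-Lipschitz in $w$ and $1$-Lipschitz in $q$. So the part passed on is $3$-Lipschitz in $w$ and $1$-Lipschitz in $q$. Eliminations do not increase distances. ∎

Let $P_n$ consist of $n$ i.i.d. votes from a distribution $\pi$ with support $S$. We call $\pi$ *proper* if every alternative is the first choice of some type in $S$.

**Lemma 2.** *Let $\pi$ be proper and $N\ge1$. With probability $1-O(N/\sqrt n)$, the count of $P_n$ is decisive, and no $N$ additions, deletions or changes of votes alter its winners.*

*Proof.* Fix a script and two alternatives $a,b$ that have not transferred in it. Condition on all votes whose first choice is neither $a$ nor $b$. Except with exponentially small probability, $\Omega(n)$ votes remain. The two tallies are then a constant plus $Z$ and a constant minus $Z$, where $Z$ is binomial with variance $\Omega(n)$. Hence the probability that they are within $CN$ of each other, or that either is within $CN$ of $q$, is $O(N/\sqrt n)$ for fixed $C$.

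There are finitely many scripts, and step 2 always begins with at least two hopefuls. So all leads exceed $CN$ with the stated probability. For large $C$, Lemma 1 shows that $N$ operations change no decision.

Finally, suppose a count stops in step 1. Just before its last elimination, the hopefuls' shortfalls from $q$ sum to $\sigma$. This is impossible when all leads exceed $k+1$. ∎

## 3 Vote Operations

A *goal* is a nonempty set $\mathcal W$ of committees of size $k$. Examples are the committees containing a given alternative and those omitting it.

**Definition 2** (following [13]). The *cost* of a goal is the least number of operations on $P_n$ after which the winning committee is in $\mathcal W$, or $\infty$ if there is no such number. We consider four kinds of operation.

- *Control by deleting votes* (CDV) [2] deletes a vote.
- *Control by adding votes* (CAV) [2] adds a vote from a pool of $n$ further i.i.d. votes drawn from $\pi$.
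- *Manipulation* adds an arbitrary vote.
- *Bribery* replaces a vote by an arbitrary one.

*Decisive* CDV and CAV also require the resulting count to be decisive. The *margin of victory* is the least number of replacements that changes the winning committee.

**Definition 3.** A problem *has exponent* $\gamma$ if for every $\epsilon>0$ there is $A$ such that, for all large $n$, with probability at least $1-\epsilon$ its cost is $0$, is $\infty$, or lies in $[n^\gamma/A,\;An^\gamma]$.

## 4 The Semialgebraic Formulation

Fix a proper $\pi$ and a goal. Call a profile *successful* if it is supported on $S$ and achieves the goal, decisively if we are considering decisive control. Let $D(t)$ be the distance from $t\pi$ to the set of successful profiles.

**Lemma 3.** *The following hold for both CDV and CAV.*

1. *If $D(t)=O(\sqrt t)$, the problem has exponent $1/2$.*
2. *If $D(t)=\Theta(t^\gamma)$ with $1/2<\gamma<1$, the cost is $\Theta(n^\gamma)$ with probability tending to $1$.*
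3. *If $D(t)=\Omega(t)$, the problem has exponent $1$.*

*Proof.* The cost is at least $D(n)-|P_n-n\pi|$, and it is at most $n$ if finite. By Chebyshev's inequality, $|P_n-n\pi|=O(\sqrt n)$ in probability.

Suppose that $D(t)=O(t^\gamma)$ with $1/2\le\gamma<1$ and that $|P_n-n\pi|\le An^\gamma$. Put $t=n-A'n^\gamma$ for a large constant $A'$. Since $\pi$ is positive on $S$, the successful profile nearest to $t\pi$ is coordinatewise at most $P_n$. It is therefore reached by $O(n^\gamma)$ deletions. For additions use $t=n+A'n^\gamma$; with probability tending to $1$, the pool has $\Omega(n)$ votes of each type in $S$.

The lower bound in part 1 comes from Lemma 2. ∎

A *record* lists all the decisions of a count. Run its script on a real profile $x$ with quota $|x|/(k+1)$, and give each lead a positive sign when it agrees with the record and a negative sign otherwise. For a finite family of records, let $G(x)$ be the maximum over the family of the smallest signed lead. The function $G$ is Lipschitz, positively homogeneous and semialgebraic. Define
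$$\rho(\epsilon)=\max\{G(x):\ x\text{ is supported on }S,\ |x|=1,\ |x-\pi|\le\epsilon\}.$$

We use two standard facts [5]. Maximizing a semialgebraic function over a semialgebraic family of compact sets gives a semialgebraic function. A positive semialgebraic function of $\epsilon>0$ is $\Theta(\epsilon^\ell)$ as $\epsilon\to0$, for some rational $\ell$.

**Lemma 4.** *Suppose that there is a constant $C$ with the following properties.*

- **(P1)** *Every profile supported on $S$ with $G(x)\ge C$ is successful.*
- **(P2)** *Every successful $x$ with $|x|\ge C$ and $\bigl|x/|x|-\pi\bigr|\le1/C$ is within distance $C$ of a real profile $y$ supported on $S$ with $G(y)\ge1/C$.*

*Then either $D(t)=\Omega(t)$, or $\rho(\epsilon)=\Theta(\epsilon^\ell)$ for a rational $\ell\ge0$. In the second case, $D(t)=O(\sqrt t)$ if $\ell\le2$, and $D(t)=\Theta(t^{1-1/\ell})$ if $\ell>2$.*

*Proof.* If $\rho(\epsilon)\le0$ for some $\epsilon>0$, then (P2) gives $D(t)=\Omega(t)$. Otherwise $\rho(\epsilon)=\Theta(\epsilon^\ell)$. Take a maximizer $x$ at $\epsilon=At^{-1/\max(\ell,2)}$ with $A$ large, and round $tx$ to integers. The result is successful by (P1), which gives the upper bounds.

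For $\ell>2$, apply (P2) to the successful profile nearest to $t\pi$. This gives $1/C=O\bigl(t\,((D(t)+1)/t)^\ell\bigr)$, which is the lower bound. ∎

## 5 The Main Theorems

We first illustrate where an intermediate exponent can come from.

**Example 1.** Suppose that $c$ wins only if
$$\alpha>0,\qquad Y_1\le\alpha n,\qquad Y_2\le\alpha Y_1,\qquad 1\le\alpha Y_2,$$
where $Y_1,Y_2$ are differences of vote counts and $\alpha$ is the deviation of a transfer value from its typical value. Then $\alpha\ge n^{-1/3}$. One operation moves $\alpha$ by $O(1/n)$, so $\Omega(n^{2/3})$ operations are needed.

The difficulty is to make STV enforce such a system. A controller can normally win a close comparison by adjusting the first-place votes of the two alternatives involved. Section 5.2 shows how to make these adjustments useless.

### 5.1 Which Exponents Are Possible

**Theorem 1.** *Fix $m$, a proper distribution $\pi$ and a goal.*

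**(a)** *For $k=2$, CDV and CAV have an exponent in $\{1-1/\ell:\ell=2,3,\dots\}\cup\{1\}$.*

**(b)** *For every $k\ge2$, decisive CDV and CAV have an exponent in $\{1/2\}\cup([2/3,1]\cap\mathbb Q)$.*

**Proof of Theorem 1.** We begin with (b). Define $G$ from all records that stop in step 2 with a committee in $\mathcal W$. Property (P1) follows from Lemma 1.

For (P2), take a successful $x$. Let $b$ be a winner elected in the last round, and let $z$ be a loser that is still hopeful. Neither ever transfers, and the tally of $z$ never exceeds $|x|-kq=q-\sigma$. Using types in $S$, add $1/2$ of a first-place vote for $b$ and $\sigma-1/2$ for $z$. The total is now $(k+1)q$, and every signed lead is at least $1/2$.

Part (b) follows from Lemmas 3 and 4 and the next claim. All claims are proved in the appendix.

**Claim 1.** *If $\rho(\epsilon)=\Theta(\epsilon^\ell)$ with $\ell<3$, then $\ell\le2$.*

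For (a), call a profile *flat* if its count transfers no positive surplus. Suppose first that there are flat successful profiles with $|x|\to\infty$ and $x/|x|\to\pi$. We may assume that they share a record.

All tallies of a flat profile are integers. Hence the pairs $(x,q)$, for flat profiles $x$ on $S$ with this record, are the integer points of a rational polyhedron. Its recession cone contains $(\pi,1/3)$. Express $t(\pi,1/3)$ as a nonnegative combination of integer generators of the cone, round the coefficients down, and add a fixed integer point of the polyhedron. This shows that $D(t)=O(1)$, so the exponent is $1/2$.

Now suppose that there is no such sequence. A *plan* describes a count up to the point where a single elected alternative $a$ transfers. It then continues with eliminations, ignoring the quota, until two hopefuls $b,z$ remain, and declares $\{a,b\}$ the winners. Its leads are:

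- those of the count up to the transfer by $a$;
- those of the later eliminations;
- the final tally of $b$ minus that of $z$.

Define $G$ from the plans whose outcome is in $\mathcal W$. Lemma 4 applies verbatim to this $G$.

**Claim 2.** *This $G$ satisfies (P1) and (P2).*

**Claim 3.** *For this $G$, if $\rho(\epsilon)=\Theta(\epsilon^\ell)$ with $\ell>2$, then $\ell$ is an integer.*

Lemmas 3 and 4 complete the proof. ∎

### 5.2 All of These Exponents Occur

The two endpoints are easy. Under the uniform distribution, symmetry and Lemma 2 show that a given alternative $c$ wins decisively with probability tending to $k/m$. So $D(t)=O(\sqrt t)$ for the goal that $c$ wins, and the cost is of order $\sqrt n$ with probability bounded away from zero. For cost $\Theta(n)$, take $m=k+1$, give $c$ a first-place probability slightly below $1/(k+1)$, and share the rest equally.

**Theorem 2.** *Let $k=2$ and let $\ell\ge3$ be an integer, or let $k\ge3$ and let $\ell\ge3$ be rational. There are $m$, a proper distribution $\pi$ with rational probabilities, and an alternative $c$ such that, with probability tending to $1$, the cost of making $c$ win is $\Theta(n^{1-1/\ell})$. This holds for CDV, for CAV, and for their decisive versions.*

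We derive this from a simulation lemma. Take real variables $\xi,Y_1,\dots,Y_d,\alpha_1,\dots,\alpha_{k-1}$. A *form* is an integer linear combination of the terms $Y_l$, $\alpha_i\xi$ and $\alpha_iY_l$.

**Lemma 5.** *For every finite set of forms, there are a proper rational $\pi$, an alternative $c$ and constants $\kappa,C_0>0$ such that the following hold for all small $\epsilon$.*

**(i)** *Suppose that a large profile $x$ supported on $S$ satisfies $\bigl|x/|x|-\pi\bigr|\le\epsilon$ and makes $c$ win. Then all forms are at least $1$ at some point with $0<\xi\le|x|$ and $|\alpha_i|=O(\epsilon+1/|x|)$.*

**(ii)** *Suppose that all forms are at least $C_0$ at a point with $\xi$ large, $|\alpha_i|\le\epsilon$ and $|Y_l|\le\epsilon\xi$. Then some profile supported on $S$, within $O(\epsilon\xi+1)$ of $\kappa\xi\pi$, makes $c$ win decisively.*

**Proof of Theorem 2.** Write $\ell=j+1+\mu/\nu$ with integers $j\ge2$ and $0\le\mu<\nu$. Put $\alpha=\alpha_1$. Put $\beta=\alpha_1$ if $\mu=0$, and $\beta=\alpha_2$ otherwise. Use the forms
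$$\alpha\xi,\qquad \beta\xi-Y_1,\qquad \alpha Y_l-Y_{l+1}\quad(1\le l<j),\qquad \alpha Y_j .$$
If $\mu>0$, introduce further $Y$-variables, named $Z_0,\dots,Z_{\nu+\mu-1}$, and add the forms
$$Z_w,\qquad \alpha Z_{w+\mu}-\beta Z_w\quad(w<\nu),\qquad \alpha Z_{w-\nu}-Z_w\quad(w\ge\nu).$$

Suppose that $\xi>0$ and all forms are at least $1$. The first group gives $\alpha>0$ and $\alpha^j\beta\xi\ge1$. Adding $\mu$ modulo $\nu+\mu$ permutes the indices, so multiplying the inequalities from the second group gives $\alpha^{\nu+\mu}>\beta^\nu$. Whether or not $\mu=0$, we obtain $\alpha^\ell\xi\ge1$. Lemma 5(i) now gives $D(t)=\Omega(t^{1-1/\ell})$.

Conversely, let $\xi=t/\kappa$ and $\eta=A\xi^{-1/\ell}$. Set
$$\alpha=2\eta,\qquad Y_l=\tfrac12\eta^{\,l+\mu/\nu}\xi .$$
If $\mu>0$, also set $\beta=\eta^{1+\mu/\nu}$ and $Z_w=\eta^{1+w/\nu}\xi$. Since $j\geq2$, every form is at least $\eta^\ell\xi/2=A^\ell/2$ once $\eta\le1$. For large $A$, Lemma 5(ii) gives $D(t)=O(t^{1-1/\ell})$. Apply Lemma 3. ∎

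**Proof of Lemma 5.** There are four steps. We first reduce the forms to comparisons between sets of votes, and then build an election that makes these comparisons. Next we show that falsifying a comparison costs more than it gains. Finally, we turn solutions into profiles.

*Step 1: the comparisons.* By adding an unused variable, assume that $d$ is odd. Let $M=2^K$ with $K$ large. Implicit constants in Steps 1 and 2 do not depend on $K$. The alternatives are $a_1,\dots,a_{k-1}$ together with a set $E$ of size
$$|E|=M-1+(k-1)(d+1)/2 .$$

The *pile* of an alternative $e$ consists of the votes ranking it first, and $p_e$ is its size. We specify *nominal* counts for the types, and $\pi$ is their normalization. Nominally $p_e=1$ for $e\in E$, and $p_{a_i}=(M-d-2)/2$. The nominal total is $(k+1)(M-1)/2$, so the nominal quota is $(M-1)/2$.

Certain types with first choice in $E$ are called *registers*. We use the same symbol for a register and its count. The basic registers are $y_0,\dots,y_d$ and, for each $1\le i<k$, the *$i$-registers* $h_i,y_{0,i},\dots,y_{d,i}$. Each has nominal count $1/2$. The $i$-registers will pass through $a_i$. Let $X_i$ be their sum, and put
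$$t_i=p_{a_i}+X_i,\qquad s_i=t_i-q,\qquad \tau_i=s_i/t_i .$$
Nominally $t_i=M/2$, $s_i=1/2$ and $\tau_i=1/M$.

Fix $e_0\in E$. Write $p=p_{e_0}$, $\delta_e=p_e-p$ and $\delta=\sum_{e\in E}\delta_e$. Adding up all piles gives the identity
$$\sigma+\delta=2(t_1-s_1)-|E|p+\sum_i(X_i-s_i).\tag{1}$$
Let $\widehat U$ be the right side with $t_1$ replaced by $Mh_1$.

Interpret $\xi=y_0$, $Y_l=y_l-y_0$ and $\alpha_i=M\tau_i-1$. For each form $F$, obtain $\widehat F$ by expanding $F$ and replacing $\tau_iy_l$ with $\tau_iy_{l,i}$. We want to enforce
$$y_{l,i}=y_l,\qquad M\tau_1h_1=s_1,\qquad \widehat F\ge\widehat U\quad\text{for every }F.\tag{2}$$
All of these hold nominally with equality. They are linear, with integer coefficients $O(M)$, in the following $O(1)$ *quantities*: $p$, the basic registers, the products of $\tau_i$ with the $i$-registers, and the $s_i$.

Choose $K'=K+O(1)$ so that all coefficients are below $2^{K'}$ in absolute value. For each quantity $Q=Q_0$ and each $1\le r\le K'$, introduce registers $Q_r,Q'_r$ whose nominal counts are $2^{-r}$ times the nominal value of $Q$. Require
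$$Q_r=Q'_r,\qquad Q_r+Q'_r=Q_{r-1}.$$
Divide each condition in (2) by $2^{K'}$, expand its coefficients in binary, and replace $2^{-r}Q$ by $Q_r$. Split every equality into two inequalities.

We now have $O(K)$ *tests*. Each asserts that the weight of a set of $O(K)$ types is at most the weight of a disjoint such set. Call a test *early* if it involves an unweighted $i$-register, and *late* otherwise. In late tests, the $i$-registers and the pile of $a_i$ carry weight $\tau_i$ per vote, so their total weight is $s_i$.

Suppose that all tests hold up to an additive error $\Delta\geq 0$, and that $1/(2M)\le\tau_i\le2/M$. By induction, $|Q_r-2^{-r}Q|\le2\Delta$. Hence (2) holds up to $O(KM)\Delta$. It follows that $|F-\widehat F|=O(KM)\Delta$ and $|Mh_1-t_1|=O(KM^2)\Delta$. For large $K$, identity (1) therefore gives
$$F\ge\sigma+\delta-M^3\Delta\qquad\text{for every form }F.\tag{3}$$

*Step 2: the election.* Each register has its own first choice in $E$, called its *source*. A second type, the *filler*, completes the source's nominal pile to $1$. Every other pile consists of a single type.

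The election has *stages* $1,\dots,J$. Stage $j$ has two *testers* $u_j,v_j\in E$ and two disjoint sets of types $U_j,V_j$. The first $J_0=O(K)$ stages are the early tests, then one *gate*, then the late tests. For a test, $U_j$ is the side asserted to be no heavier, and $V_j$ is the other side. For the gate, $U_j$ is empty and $V_j$ contains all fillers and the $i$-registers for all $i$.

Put $J=2J_0+3K$. The stages $j>J_0$ form an *amplifier*:

- $U_j$ contains the piles of $v_l$ for $J_0<l<j$, and $V_j$ contains the piles of the corresponding $u_l$.
- If $j\le2J_0$, then $U_j$ also contains the pile of $v_{j-J_0}$, and $V_j$ also contains the pile of $e_0$.

Let $I=O(K)$ bound the sizes of all sets $U_j,V_j$, and put $B=10(J+1)(I+1)$. The set $E$ consists of:

- the testers;
- one *reserve* for each tester, and some extra reserves;
- the alternative $c$ and its $1.2B-1$ *friends*;
- the *starters* $e_0,e_1,\dots$, namely $e_0$, then the sources, then the *props*.

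Each prop is owned by a tester or a reserve. Both $u_j$ and $v_j$ own $B+j(I+1)-1$ props. These are numbered in consecutive pairs, with the prop of $v_j$ first in each pair. A tester's reserve owns $1.3B-1$ props, and an extra reserve owns between $1.3B-1$ and $2.6B-1$. Without extra reserves we have used $O(K^3)$ alternatives. So for large $K$ we can choose the extra reserves to give $E$ its prescribed size. Fix such a $K$.

The *route* of a type lists the alternatives that it is meant to visit after its first choice. In increasing order of $j$, it lists $u_j$ if the type is in $U_j$, and $v_j$ if it is in $V_j$. We make the following additions.

- An $i$-register visits $a_i$ immediately after the gate.
- A friend's pile has route $c$, and a prop's pile starts its route at its owner.
- If the last tester meant to hold a type, possibly as its first choice, is neither $u_J$ nor $v_J$, that tester's reserve ends the route.
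- For a prop of $v_j$, we finally insert $u_j$ directly after $v_j$. This entry matters only if $v_j$ is eliminated before $u_j$.

A type ranks the alternatives in the following order, omitting repetitions:

1. its first choice;
2. the starters in order, but only those of smaller index if its first choice is a starter;
3. its route;
4. all remaining starters, all $u_j$ and all $a_i$;
5. $c$;
6. everything else.

This defines a proper rational $\pi$. The *intended order* eliminates the starters in order, then the friends in any order, and then $u_1,v_1,\dots,u_J,v_J$.

**Claim 4.** *Let $x$ be a large profile supported on $S$, with $x/|x|$ close to $\pi$. Then $c$ wins if and only if the count follows the intended order. Along this order:*

- *the $a_i$ are elected just after the gate, with transfer values $\tau_i$;*
- *at stage $j$, the two lowest hopefuls are $u_j$ and $v_j$, and they hold their own piles, their props' piles, and $U_j$ and $V_j$ respectively;*
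- *after stage $J$, reserves are eliminated into $c$ until $c$ reaches the quota.*

*Step 3: proof of (i).* Suppose that $c$ wins. Since $e_0$ is eliminated first, $\delta_e\ge0$ for all $e\in E$. Since the starters are eliminated in order, their pile sizes are nondecreasing. Thus the props of $u_j$ weigh at least as much as those of $v_j$. As $u_j$ is eliminated before $v_j$,
$$\delta_{v_j}-\delta_{u_j}\ge\operatorname{weight}(U_j)-\operatorname{weight}(V_j).\tag{4}$$
In particular, all tests hold up to $\Delta=\max_{j\le J_0}\delta_{v_j}$.

Put $T_j=\sum_{J_0<l\le j}(\delta_{v_l}-\delta_{u_l})$, with $T_{J_0}=0$. In the amplifier, (4) says that
$$T_j\ge2T_{j-1}+\delta_{v_{j-J_0}}\quad(J_0<j\le2J_0),\qquad T_j\ge2T_{j-1}\quad(j>2J_0).$$
Hence $T_{2J_0}\ge\Delta$, and
$$\delta\ge T_J\ge2^{3K}\Delta=M^3\Delta .$$
Now (3) gives $F\ge\sigma\ge1$ for every form. The bounds on $\xi$ and $\alpha_i$ follow from their definitions.

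*Step 4: proof of (ii).* Given the point, set
$$y_0=\xi,\quad y_l=\xi+Y_l,\quad y_{l,i}=y_l,\quad q=(M-1)\xi,\quad \tau_i=(1+\alpha_i)/M,$$
$$t_i=q/(1-\tau_i),\quad h_i=t_i/M,\quad p_{a_i}=t_i-X_i .$$
Choose $p$ so that the right side of (1) equals $C_0$, and put $Q_r=Q'_r=2^{-r}Q$. Then all tests hold. Every count defined so far is within $O(\epsilon\xi+C_0)$ of $2\xi$ times its nominal value.

Move $q$, $p$, the registers and the $p_{a_i}$ by $O(1)$ to integers, making the $t_i$ distinct. The tests now hold up to a constant independent of $C_0$.

Choose integers $\delta_e$, starting from $\delta_{e_0}=0$, that increase rapidly along the intended order and then along the reserves. For a source, this determines the filler. At stage $j$ other than the gate, the tally of $v_j$ minus that of $u_j$ is at least $\delta_{v_j}$ minus a constant determined by earlier choices. So we can give every intended elimination a lead of at least $1$.

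The tally of a reserve after stage $J$ does not depend on the piles of the other reserves or of $c$. When choosing its $\delta_e$, we can therefore avoid boundedly many values to ensure two things: these tallies differ pairwise by at least $1$, and no subset of them sums to within $2$ of $q$. All the $\delta_e$ chosen so far are bounded independently of $C_0$.

Finally, choose $\delta_c$ so that the total number of votes is $(k+1)q-1$. Then $q$ is the true quota, and (1) gives $\delta_c=C_0+O(1)$. For large $C_0$, this exceeds every other $\delta_e$. The count follows the intended order, so $c$ wins.

After stage $J$, the tally of $c$ is $2q-1$ minus the tallies of the remaining reserves. Its comparisons with the quota thus have lead at least $1$. Every comparison not yet considered is nominally strict, so the count is decisive. This proves (ii) with $\kappa=(k+1)(M-1)$. ∎

## 6 Bribery, Manipulation and the Margin of Victory

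The construction above depends on most rankings being unavailable. We now show that this is necessary.

Call a committee *approachable* if it wins in a sequence of profiles with $|x|\to\infty$ and $x/|x|\to\pi$. In this section, profiles need not be supported on $S$. The following lemma is proved in the appendix.

**Lemma 6.** *If $W$ is approachable, then for every large $n$ some profile of exactly $n$ votes, within $O(1)$ of $n\pi$, makes $W$ win.*

**Theorem 3.** *Fix $m$, $k$, a proper distribution $\pi$ and a goal. Bribery, manipulation and the margin of victory each have exponent $1/2$ or $1$. If $\pi$ has full support, the same holds for CDV and CAV.*

**Proof of Theorem 3.** Suppose that no committee in $\mathcal W$ is approachable. Then no large profile whose normalization is near $\pi$ achieves the goal, so the cost is $\Omega(n)$ with probability tending to $1$. Finite bribery and control costs are at most $n$. Manipulators can elect any committee by adding $n+1$ first-place votes for each member. So the exponent is $1$.

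Otherwise apply Lemma 6 to an approachable member of $\mathcal W$. A briber reaches the resulting profile with at most $|P_n-n\pi|+O(1)$ changes. For manipulation, use the profile of size $n+\lceil A\sqrt n\rceil$. With probability arbitrarily close to $1$ for large $A$, it is coordinatewise at least $P_n$. For control under full support, $D(t)=O(1)$ and Lemma 3 applies. Lemma 2 supplies the lower bounds, so the exponent is $1/2$.

Finally, the winning committee of $P_n$ is approachable with probability tending to $1$. The same arguments show that the margin of victory has exponent $1/2$ if at least two committees are approachable, and exponent $1$ otherwise. ∎

## 7 Discussions and Future Work

A single fractional transfer produces infinitely many orders of growth between $\sqrt n$ and $n$. Two transfers produce every rational exponent in $[2/3,1]$. We close with two questions.

**Leads smaller than one vote.** With three or more seats, an alternative can miss the quota by a tiny fraction of a vote while several seats remain open. The proof of Theorem 1(a) does not extend to this situation. Can control that is not decisive have an exponent in $(1/2,2/3)$, or an irrational one?

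**Smaller elections and other goals.** We have not tried to minimize the number of alternatives in Theorem 2. How many are needed for the exponent $2/3$? Our examples also concern electing a given alternative. Does an intermediate exponent occur when the controller only wants to change the committee?

## Appendix A. Proofs

**Proof of Claim 1.** One record attains $\rho(\epsilon)$ along a sequence $\epsilon\to0$. By continuity, its signed leads are nonnegative at $\pi$. Compute them using the formula $\tau=1-q/t$ even when $t<q$. This gives functions $g_j$ that are smooth near $\pi$. By induction along the record, they agree with the signed leads wherever either family is entirely nonnegative.

We may ignore those $g_j$ that are positive at $\pi$. For the others, and for vectors $v$ supported on $S$ with coordinate sum zero, write
$$g_j(\pi+v)=L_j(v)+Q_j(v)+O(|v|^3),$$
with $L_j$ linear and $Q_j$ quadratic. Let $\mathcal K$ be the cone on which all $L_j\ge0$. Let $\mathcal J$ be the set of $j$ for which $L_j$ vanishes on $\mathcal K$.

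Along our sequence there are vectors $v$ with $|v|\le\epsilon$ and $g_j(\pi+v)=\Omega(\epsilon^\ell)$ for all $j$. Thus $L_j(v)\ge-O(\epsilon^2)$. Hoffman's bound [8] states that the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. So $v=v_0+w$ with $v_0\in\mathcal K$ and $|w|=O(\epsilon^2)$. For $j\in\mathcal J$,
$$L_j(w)+Q_j(v_0)=g_j(\pi+v)+O(\epsilon^3).$$
This is positive for small $\epsilon$, because $\ell<3$.

Fix such an $\epsilon$. Move $v_0$ slightly into the relative interior of $\mathcal K$, preserving these strict inequalities. Then also $L_j(v_0)>0$ for $j\notin\mathcal J$. Consequently $g_j(\pi+tv_0+t^2w)=\Omega(t^2)$ for all $j$ as $t\downarrow0$. Hence $\ell\le2$. ∎

**Proof of Claim 2.** After $a$ transfers, the hopefuls hold $2q-\sigma$ in total. One that reaches $q$ holds more than half, so it would survive all further eliminations and win the final comparison. Ignoring the quota from then on therefore does not change the winners. Together with Lemma 1, this proves (P1).

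For (P2), let $x$ be large and successful, with $x/|x|$ close to $\pi$. By assumption $x$ is not flat, so its count extends to a plan with nonnegative leads under the quota $q$. Let $t_b\le q-1$ be the tally of $b$ when $a$ is elected, which is an integer. Let $t'_b\ge t'_z$ be the final tallies, so that $t'_b+t'_z=2q-\sigma$.

We first show that $t'_b-t_b\ge1/2$. Otherwise $t_b>q-\sigma/2-1/2$, which forces $t_b=q-1$ and $\sigma\ge2$. Add one vote from $S$ with first choice $b$; the quota does not change. Now $b$ is elected with zero surplus in the first round in which it previously had $q-1$. In the original count it received nothing between that round and the election of $a$, so $a$ is elected as before. We have obtained a flat successful profile, contrary to our assumption.

It follows that $R_b=q-t_b$ and $R_z=q-t'_z$ are both at least $1/2$, and that $R_b+R_z\ge\sigma+1/2$. Choose
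$$w_b\in[1/5,R_b-1/5],\qquad w_z\in[1/5,R_z-1/5],\qquad w_b+w_z=\sigma .$$
Using types in $S$, add these amounts to the first-place votes of $b$ and $z$. For a small constant $\theta$, also add $\theta^{m-i}$ to the first-place votes of the $i$-th sender in the plan, for $1\le i\le m-2$. Subtract the sum of these small amounts from $w_z$. The total is now $3q$.

If the $i$-th sender is eliminated, each competitor has gained at least $\theta^{m-i-1}$ directly. By Lemma 1, the additions to the first $i$ senders move any tally by only $O(\theta^{m-i})$. So for small $\theta$, this elimination has leads at least $\theta^{m-i-1}/2$.

The tally of $a$ at its election now exceeds $q$ by at least $\theta^{m-1}$. Every other lead against the quota, and the final lead, is at least $1/5-O(\theta^2)$. This proves (P2). ∎

**Proof of Claim 3.** Fix a plan that attains $\rho(\epsilon)$ at points $x_\epsilon$ along a sequence $\epsilon\to0$. Its signed leads are nonnegative at $\pi$. Let $\tau(x)$ be its transfer value, and put $\alpha=\tau(x)-\tau(\pi)$. Then $|\alpha|=O(|x-\pi|)$ near $\pi$.

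For fixed $\alpha$, every lead is linear in $x$. So is the equation $(1-\tau)t_a(x)=1/3$ that fixes $\alpha$, where $t_a(x)$ is the tally of $a$ at its election. Let $\Pi_\alpha$ be the set of triples $(x,\epsilon,s)$ such that $x$ is a real profile supported on $S$ satisfying this equation, $|x|=1$, $|x-\pi|\le\epsilon$, and all signed leads are at least $s\ge0$. This is a polyhedron whose coefficients are affine in $\alpha$.

If some $x_\epsilon$ had $\alpha=0$, the segment from $\pi$ to it would give $\ell\le1$. We may therefore assume that $\alpha$ has a constant nonzero sign along the sequence.

Let $\epsilon_0(\alpha)$ be the least $\epsilon$ in $\Pi_\alpha$. Let $s_0(\alpha)$ be the largest $s$ in $\Pi_\alpha$ with $\epsilon=2\epsilon_0(\alpha)$. Both are values of linear programs. There are finitely many bases, and feasibility and optimality of a basis are sign conditions on polynomials in $\alpha$ [11]. Hence $\epsilon_0$ and $s_0$ are rational functions of $\alpha$ for all small $\alpha$ of the given sign.

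We have $\epsilon_0=\Omega(|\alpha|)$, and $\epsilon_0\to0$ along the sequence. As $\epsilon_0$ is a rational function, $\epsilon_0=\Theta(|\alpha|)$.

Along the sequence, $\Pi_\alpha$ contains points whose last two coordinates are $(\epsilon_0,0)$ and $(\epsilon,\rho(\epsilon))$, where $\epsilon\ge\epsilon_0$. By convexity, or by monotonicity when $\epsilon\le2\epsilon_0$,
$$s_0\ge\rho(\epsilon)\,\epsilon_0/\epsilon=\Omega(\epsilon_0^\ell).$$
Also $s_0\le\rho(2\epsilon_0)=O(\epsilon_0^\ell)$. So the rational function $s_0$ vanishes to order exactly $\ell$ at $0$, and $\ell$ is an integer. ∎

**Proof of Claim 4.** By Lemma 1, every nominally strict comparison along a script has the same outcome for $x$. All tallies below are nominal.

Apart from the piles of $c$ and its friends, every type ranks every $a_i$ above $c$. So while $c$ and $a_i$ are both hopeful, $c$ holds at most $1.2B$. This is below both the quota and the tally of $a_i$. During that time $a_i$ cannot be eliminated and $c$ cannot be elected. Hence if $c$ wins, the committee is $\{a_1,\dots,a_{k-1},c\}$.

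Say that a hopeful $e\in E$ *blocks* $c$ if its tally exceeds that of $c$ and every type not held by $c$ ranks $e$ above $c$. Then $c$ gains nothing while $e$ is hopeful, and $e$ cannot be eliminated while $c$ is hopeful. So $c$ can win only if $e$ wins, which is impossible by the previous paragraph.

*Starters.* Suppose that $e_0,\dots,e_{r-1}$ have been eliminated in order. Their votes are at the beginnings of their routes, and nobody has the quota. The next alternative eliminated has tally $1$, so it holds only its own pile. If it is $c$, then $c$ loses. If it is anything else other than $e_r$, its pile goes to $e_r$. Then $e_r$ has tally $2$ and blocks $c$.

*Friends.* Once the starters are gone, every hopeful other than $c$ and its friends has tally at least $B$. Unless $c$ is eliminated, all friends are eliminated next. This leaves $c$ with $1.2B$.

*Testers.* Suppose that the intended order has been followed up to stage $j$. By the definition of the routes, $u_j$ and $v_j$ hold what the claim states. Each type in $U_j\cup V_j$ has weight at most $1$, so their tallies lie in
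$$[\,B+j(I+1),\ B+j(I+1)+I\,]\subset[B,1.1B].$$
They are thus below all later testers and all other hopefuls. If $v_j$ is eliminated first, its props raise $u_j$ to at least $2B-1>1.2B$, and $u_j$ blocks $c$. If $u_j$ is eliminated first, it passes nothing to $v_j$, which is eliminated next.

The $a_i$ receive nothing before the gate. At the gate they receive their registers simultaneously, and all exceed the quota. They then transfer at the values $\tau_i$, along the routes. No member of $E$ comes near the quota through stage $J$, because $B=O(K^2)$ and $M=2^K$.

*Reserves.* The last two testers pass everything to $c$, which then holds at least $3.2B$. The only other hopefuls are reserves, each holding at most $2.6B$. They are eliminated one by one into $c$. The hopefuls hold two nominal quotas in total, so $c$ reaches the quota while some reserve remains. ∎

**Proof of Lemma 6.** We extract a limiting table of tallies and mix it with a table in which the relevant comparisons are strict. We then realize the mixture by a profile.

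*Step 1: the limiting table.* Scale the profiles in which $W$ wins to total $k+1$, so that their quotas tend to $1$. Pass to a subsequence with a common record and convergent tallies. If the record stops in step 1, discard its last elimination; just before it, all $k+1$ remaining tallies tend to $1$. In either case, some $z\notin W$ is hopeful at the end, and every member of $W$ has limiting tally at least $1$.

Also discard the surplus transfers whose size tends to $0$. Number the remaining transfers $1,\dots,R-1$, where $R\le m$. Let $e_r$ be the sender and $H_r$ the set of recipients of transfer $r$. For $a\in W$, let $f(a)$ be the least $r$ such that $a$ is elected by the time of transfer $r$, or $R$ if there is none. Call $a\in W$ *silent* if it is not among the $e_r$.

Run this script on $(k+1)\pi$ with quota $1$. Let $t_r$ be the vector of tallies before transfer $r$, and let $t_R$ be the final vector. By Lemma 1 these are limits of the actual tallies. They therefore have the following properties.

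- $t_r(a)\ge1$ if $f(a)\le r$. For $r<R$, all other tallies are at most $1$.
- If $e_r$ is eliminated, then $t_r(e_r)\le t_r(b)$ for $b\in H_r$, and $t_r(a)=1$ whenever $f(a)\le r$.
- If $e_r\in W$, then $t_r(e_r)>1$, and this is a largest tally.

*Step 2: a strict table.* Put $\lambda=200m$, and let $\eta>0$ be small. Define $t^*_r$ as follows.

- A loser other than $z$ has tally $i\lambda^{2m+2}\eta$ until it is eliminated, and $0$ afterwards. Here $i=s$ if the loser is $e_s$, and $i=m$ if it is never eliminated.
- A winner $a$ has tally $1-\lambda^{m+1}\eta$ for $r<f(a)$.
- A silent winner $a$ has tally $1+\lambda^{f(a)}\eta$ for $r\ge f(a)$.
- A winner $a=e_s$ has tally $1+\lambda^{2m+2-s}\eta$ for $f(a)\le r\le s$, and $1$ afterwards.
- The alternative $z$ holds the remainder of the total $k+1$.

Choose $\eta$ so that $z$ and the winners always hold at least $2/3$, and the other losers at most $1/3$.

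Transfer $r$ releases at least $\lambda^{2m+2-r}\eta$, while each winner gains at most $2\lambda^{2m+1-r}\eta$ from it. So the tally of $z$ never decreases. For $r<R$ we also have
$$t^*_r(z)\le1+k\lambda^{m+1}\eta-\lambda^{m+3}\eta\le1-\lambda^{m+1}\eta .$$

In both tables, transfer $r$ lowers $e_r$ to $0$ or $1$, lowers no member of $H_r$, changes no other tally, and preserves the total. The same is therefore true of the mixture $t^\epsilon=(1-\epsilon)t+\epsilon t^*$.

*Step 3: realizing the mixture.* We construct a real profile $y$ within $O(\epsilon)$ of $(k+1)\pi$ on which the script, with quota $1$, produces exactly $t^\epsilon$. First change the first choices of $O(\epsilon)$ votes to match row $1$.

Suppose that rows $1,\dots,r$ match. By Lemma 1, row $r+1$ is within $O(\epsilon)$ of its target. The two rows differ only on $H_r$, have the same total, and are both at least row $r$ on $H_r$. So it suffices to redirect $O(\epsilon)$ of the weight passed on by $e_r$.

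Every vote held by $e_r$ ranks all of $H_r$ below $e_r$. We can redirect such a vote by permuting the members of $H_r$ in it, and this changes no earlier row. The weight it passes on is a product of transfer values from the script. These are bounded away from zero, because all retained surpluses have positive limits. Thus only $O(\epsilon)$ votes need to change, which completes the induction.

*Step 4: the actual count.* Put $h=m!$ and choose $\epsilon$ so that $\epsilon\eta n/(k+1)=h$. Scale $y$ to total $n$, and round it to a profile $x$ of $n$ votes within distance $h$. Then $|x-n\pi|=O(1)$.

Consider the scripted run on the scaled $y$, with quota $n/(k+1)$. In row $r$, each winner with $f(a)=r$ is at least $\lambda^rh$ above the quota. For $r<R$ we also have the following.

- Every other hopeful is at least $\lambda^{m+1}h$ below the quota.
- The sender $e_r$ leads each of its comparisons in step 3 by at least $\lambda^{m+1}h$.
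- If $e_r$ is eliminated, each silent winner with $f(a)\le r$ has surplus at most $\lambda^rh$.

We show by induction on $r$ that the actual count of $x$ makes the first $r-1$ scripted transfers, possibly interleaved with transfers by silent winners. We also show that its state is then within $\lambda^rh/4$ of the scripted state. Both statements hold for $r=1$.

Assume them for $r$. Since the two quotas differ by at most $1$, the winners with $f(a)=r$ are now elected. If $r=R$, all of $W$ is elected and we are done. Otherwise nobody else is elected, and the count continues.

If $e_r\in W$, it transfers next. If $e_r$ is to be eliminated, any pending silent winners transfer first. Each has actual surplus at most $2\lambda^rh$, so together they move the state by at most $4m\lambda^rh$. As $r\le m-1$, this is too little to elect anyone or to change the lowest hopeful. In both cases $e_r$ transfers to $H_r$. By Lemma 1, the new distance is at most
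$$5\bigl(\tfrac14+4m\bigr)\lambda^rh+2\le\lambda^{r+1}h/4 .$$
This completes the induction. ∎
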